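# Limits of the Energy Structure of Optimal Positional Strategies in Mean Payoff Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comin attached two families to a Mean Payoff Game $\Gamma$ whose vertices all have the same value. The family $\mathcal X^*_\Gamma$ of *extremal* Small Energy-Progress Measures indexes a partition of the optimal positional strategies. The family $\mathcal B^*_\Gamma$ of *basic* subgames is what his enumeration procedure visits and stores. We show that every finite poset with a least element is isomorphic to some $\mathcal X^*_\Gamma$, so this "Energy-Lattice" need not be a lattice. We then prove that recognizing basic subgames is NP-complete, even in games with weights in $\{-1,0,1\}$ and no negative cycle.

The reduction creates few basic subgames, and this yields a conditional time–space lower bound. Assume that satisfiability of CNF formulas of length $L$ and pathwidth at most $\sqrt L$ cannot be decided deterministically in time $2^{o(\sqrt L\log L)}$ and space $2^{o(\sqrt L)}$ simultaneously. Put $N=|\mathcal B^*_\Gamma|+|E|$. Then, even on the above games, no deterministic algorithm lists $\mathcal B^*_\Gamma$ in total time $N^{o(\log|E|)}$ and space $N^{o(1)}|E|^{O(1)}$. On these games we also give a matching algorithm, with total time $N^{O(\log |E|)}$ and polynomial space.

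*Keywords:* Mean Payoff Games, Small Energy-Progress Measures, Basic Subgames, Enumeration, Time–Space Trade-offs.

## 1. Introduction

In a *Mean Payoff Game* (MPG), two players push a pebble forever through a finite directed graph with integer weights. The owner of the current vertex picks the next arc. Player 0 wants the long-run average weight to be large, and Player 1 wants it to be small. Every vertex has a value, and both players have optimal positional strategies [9].

Zwick and Paterson [15] computed values and optimal strategies in pseudo-polynomial time. Brim et al. [4] and Comin and Rizzi [8] obtained faster algorithms by means of *Small Energy-Progress Measures* (SEPMs). Recent preprints announce quasi-polynomial [11] and strongly polynomial [10] bounds.

Comin [7] used SEPMs to describe *all* optimal positional strategies of a game of constant value. Each such strategy has a least feasible potential, called an *extremal*-SEPM. The family $\mathcal X^*_\Gamma$ of these potentials is presented there as a lattice. It is enumerated by a recursion that repeatedly picks a vertex of Player 0 and deletes its outgoing arcs that are compatible with the current least-SEPM. The games reached in this way form the family $\mathcal B^*_\Gamma$ of *basic* subgames.

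Theorem 5 of [7] lists $\mathcal B^*_\Gamma$ with pseudo-polynomial delay, but it keeps every basic subgame in memory, which takes $\Theta(|E||\mathcal B^*_\Gamma|)$ space. That paper also gives a game with $|\mathcal B^*_\Gamma|>|\mathcal X^*_\Gamma|$. It closes by asking for further properties of both families, and for an enumeration of $\mathcal X^*_\Gamma$ that uses less time and space.

Whether such a table of visited solutions can be avoided is a general issue in enumeration. Reverse search [3] often removes it. Capelli and Strozecki [5] ask whether polynomial delay always implies output-polynomial time in polynomial space. If solutions need not be efficiently recognizable, a padded EXP-complete problem shows that exponential space can be necessary, unless $\mathrm{PSPACE}=\mathrm{EXP}$ [14]. That argument does not apply to basic subgames, which have short certificates.

The corresponding issue for dynamic programming on formulas of small width was raised by Alekhnovich and Razborov [1]. It is conjectured in [6, 2] that, for treewidth, subexponential space costs a logarithmic factor in the exponent of the running time. We reduce a pathwidth version of that problem to the enumeration of basic subgames.

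**Contribution.** Call an MPG a *unit game* if all its values are $0$, its weights lie in $\{-1,0,1\}$, and it has no negative cycle. In a unit game every positional strategy of Player 0 is optimal, and least-SEPMs are computable in polynomial time. Hardness on unit games is therefore independent of the complexity of solving MPGs.

*1. A Characterization of the Order Types of $\mathcal X^*_\Gamma$.*

The posets $\mathcal X^*_\Gamma$ are, up to isomorphism, exactly the finite posets with a least element (Theorem 1). Thus the lattice assertion in Theorem 4 of [7] is false, and no order property beyond having a least element can replace it. The partition of the optimal strategies in [7] and its uniqueness are unaffected. We also show that $|\mathcal B^*_\Gamma|$ can be exponential in $|\mathcal X^*_\Gamma|+|E|$ (Proposition 2).

*2. An Encoding of Satisfiability with Few Basic Subgames.*

A formula with $k$ layers of size $s$ is encoded by a unit game with at most $2^{6s+3k}$ basic subgames, although the formula may have $2^{ks}$ assignments. A designated subgame is basic if and only if the formula is satisfiable (Theorem 2). In particular, recognizing the basic subgames of unit games is NP-complete.

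*3. A Conditional Time–Space Lower Bound and a Matching Algorithm.*

Let $N=|\mathcal B^*_\Gamma|+|E|$. On unit games, the procedure of [7] takes time and space $N^{O(1)}$. Assume Hypothesis 1 below, which is the pathwidth analogue of the conjecture of [6, 2] for formulas of length $L$ and width $\sqrt L$. Then space $N^{o(1)}|E|^{O(1)}$ is incompatible with deterministic total time $N^{o(\log|E|)}$, even if repetitions are allowed (Theorem 3). Unconditionally, time $N^{O(\log|E|)}$ and polynomial space suffice on unit games (Theorem 4). The lower bound concerns $\mathcal B^*_\Gamma$. It does not restrict algorithms that list $\mathcal X^*_\Gamma$ by other means.

**Organization.** Section 2 gives the definitions and the hypothesis. Section 3 treats the order structure. Section 4 contains the encoding, and Section 5 derives the time–space bounds.

## 2. Notation and Preliminaries

Intervals $[a,b]$ consist of integers. An *arena* $\Gamma=(V,E,w,\langle V_0,V_1\rangle)$ is a finite directed graph in which every vertex has an outgoing arc, with weights $w:E\to\mathbb Z$. Player $i$ owns the vertices in $V_i$. We write $(u,v,c)$ for an arc of weight $c$, and put $W\triangleq\max(1,\max_e|w(e)|)$.

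### 2.1. Mean Payoff Games and Small Energy-Progress Measures

The payoff of a play $v_0v_1\ldots$ to Player 0 is $\liminf_n\frac1n\sum_{i<n}w(v_i,v_{i+1})$. The *value* of a vertex is the largest payoff that Player 0 can secure from it. An MPG is *$\nu$-valued* if every vertex has value $\nu$. The families of [7] are defined after subtracting $\nu$ from all weights and clearing denominators, so we only consider $0$-valued games.

Put $a\ominus b\triangleq\max(0,a-b)$. An arc $(u,v)$ is *compatible* with $f:V\to\mathbb N$ if $f(u)\ge f(v)\ominus w(u,v)$. The function $f$ is a *SEPM* if every vertex of $V_0$ has a compatible outgoing arc and all arcs leaving $V_1$ are compatible. Functions are ordered pointwise.

**Proposition 1** ([4]). *An arena $\Gamma$ has a SEPM if and only if all its values are nonnegative. In that case it has a least one, $f_\Gamma$, whose entries are at most $(|V|-1)W$. Value Iteration computes $f_\Gamma$, or reports that no SEPM exists, in $O(|V||E|W)$ time and polynomial space.*

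The usual definition of SEPM caps the entries and adds an infinite element $\top$. We only need least-SEPMs that are finite everywhere, and for these the two definitions agree.

We call $f_\Gamma(v)$ the *level* of $v$. The least pre-fixed point of a monotone map is a fixed point, so
$$
f_\Gamma(u)=\begin{cases}\min_{(u,v)\in E}\ f_\Gamma(v)\ominus w(u,v)&\text{if }u\in V_0,\\ \max_{(u,v)\in E}\ f_\Gamma(v)\ominus w(u,v)&\text{if }u\in V_1.\end{cases}\tag{1}
$$

A *subgame* is obtained by deleting arcs of Player 0 while leaving at least one outgoing arc at each vertex. Subgames are ordered by inclusion of their arc sets. A subgame is *viable* if it has a SEPM. If $\Gamma''\subseteq\Gamma'$ and $\Gamma''$ is viable, then every SEPM of $\Gamma''$ is a SEPM of $\Gamma'$. Hence
$$
f_{\Gamma'}\le f_{\Gamma''}.\tag{2}
$$

### 2.2. Extremal-SEPMs and Basic Subgames

Let $\Gamma$ be $0$-valued. A positional strategy $\sigma$ of Player 0 selects one outgoing arc at each vertex of $V_0$. The graph $G(\Gamma,\sigma)$ consists of these arcs and all arcs of Player 1. The strategy is optimal if and only if $G(\Gamma,\sigma)$ has no negative cycle [7, Lemmas 1 and 2]. Its least feasible potential is then
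$$
\pi_\sigma(v)=\max\{-w(R)\mid R\text{ is a finite, possibly empty, path from }v\text{ in }G(\Gamma,\sigma)\}.\tag{3}
$$
The poset of *extremal-SEPMs* is $\mathcal X^*_\Gamma\triangleq\{\pi_\sigma\mid\sigma\text{ is optimal}\}$.

**Definition 1** (after [7, Section 5]). Let $\Gamma'$ be a viable subgame and let $u\in V_0$. The *cut* at $u$ deletes from $\Gamma'$ all arcs leaving $u$ that are compatible with $f_{\Gamma'}$. It is *legal* if $u$ keeps an outgoing arc and the result is viable. A subgame is *basic* if it arises from $\Gamma$ by a sequence of legal cuts. The family of basic subgames is $\mathcal B^*_\Gamma$.

We allow the empty sequence, so $\Gamma$ itself is basic. Every cut deletes an arc, so every sequence of legal cuts has length at most $|E|$.

Enumeration algorithms are deterministic and print subgames as lists of arcs. Their output is write-only and does not count as space.

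### 2.3. Formulas of Small Pathwidth

The *length* of a CNF formula is its number of literal occurrences. Its *incidence graph* joins each clause to the variables occurring in it. A *path decomposition of width at most $\omega$* is a sequence of sets of at most $\omega+1$ vertices, called bags, such that every edge lies in a bag and every vertex lies in a nonempty interval of bags.

Let $\mathrm{SAT}_{\mathrm{sqrt}}$ be the satisfiability problem for a CNF formula of length $L$, given with a path decomposition of its incidence graph of width at most $\sqrt L$. We assume, as usual, that the decomposition has size $L^{O(1)}$. Dynamic programming solves this problem in time and space $2^{O(\sqrt L)}$. Divide and conquer solves it in time $2^{O(\sqrt L\log L)}$ and polynomial space [6, 2].

**Hypothesis 1.** *No deterministic algorithm solves $\mathrm{SAT}_{\mathrm{sqrt}}$ simultaneously in time $2^{o(\sqrt L\log L)}$ and space $2^{o(\sqrt L)}$.*

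The conjecture of [6] concerns formulas of size $n$ whose treewidth $t$ is superlogarithmic and $O(n^{1-\varepsilon})$. It says that time $2^{o(t\log n)}$ forces space $2^{\Omega(t)}$. Hypothesis 1 makes the corresponding assertion about a narrower class of inputs, and we do not claim that it follows from that conjecture. Pathwidth versions, and their connection with improving Savitch's simulation [13], are studied in [2, 12]. Hypothesis 1 is used only in Theorem 3.

## 3. A Characterization of the Order Types of $\mathcal X^*_\Gamma$

Let $P$ be a finite poset with least element $\bot$. Put $Q\triangleq P\setminus\{\bot\}$ and $n\triangleq|Q|$. Choose a bijection $g:Q\to[n+1,2n]$ such that $q<p$ implies $g(q)<g(p)$. For distinct $q,p\in Q$, let
$$
c(q,p)\triangleq\begin{cases}0&\text{if }q<p,\\ n&\text{if }q,p\text{ are incomparable},\\ 2n&\text{if }q>p.\end{cases}
$$

In the arena $\Gamma_P$, Player 0 owns a vertex $u_q$ for each $q\in Q$. Player 1 owns a vertex $z$, and vertices $x_q,y_q$ for each $q\in Q$. The arcs are
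$$
(z,z,0),\quad(x_q,z,0),\quad(y_q,x_q,0),\quad(u_q,x_q,0),\quad(u_q,y_q,-g(q)),
$$
together with
$$
\big(x_q,\ u_p,\ c(q,p)+g(p)-g(q)\big)\qquad\text{for }p\ne q.
$$
The weights of the last kind lie in $[1,2n-1]$. For $A\subseteq Q$, let $\sigma_A$ be the strategy that moves from $u_q$ to $y_q$ exactly when $q\in A$. Every positional strategy of Player 0 has this form.

**Lemma 1.** *The game $\Gamma_P$ is $0$-valued, and $\sigma_A$ is optimal if and only if $|A|\le1$.*

*Proof.* A simple cycle of $G(\Gamma_P,\sigma_A)$ other than the loop at $z$ visits distinct vertices $u_{q_1},\dots,u_{q_t}$, where $t\ge2$. With $q_{t+1}=q_1$, its weight is
$$
\sum_{i=1}^t c(q_i,q_{i+1})-\sum_{i:\,q_i\in A}g(q_i).
$$
The first sum is at least $2n$. Otherwise at most one of its terms would be nonzero, so after a rotation we would have $q_1<\dots<q_t$. But then $c(q_t,q_1)=2n$. Since $g\le 2n$, there is no negative cycle when $|A|\le1$.

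If $A$ contains distinct $p,q$, the cycle through just $u_p$ and $u_q$ has weight $2n-g(p)-g(q)<0$. Finally, $\sigma_\emptyset$ secures a nonnegative payoff and Player 1 can force the play into $z$, so all values are $0$. ∎

Write $f_\bot\triangleq\pi_{\sigma_\emptyset}$ and $f_p\triangleq\pi_{\sigma_{\{p\}}}$ for $p\in Q$.

**Lemma 2.** *For all $q,p\in P$, we have $f_q\le f_p$ if and only if $q\le p$.*

*Proof.* All weights in $G(\Gamma_P,\sigma_\emptyset)$ are nonnegative, so $f_\bot=0$. Let $d$ denote distance in this graph, with $d=\infty$ when there is no path.

Let $p\in Q$. The maximum in (3) is attained on a simple path, and the only negative arc of $G(\Gamma_P,\sigma_{\{p\}})$ is $(u_p,y_p)$. So a best path is either empty, or a shortest path to $u_p$ followed by that arc. This gives
$$
f_p(v)=\max\big(0,\ g(p)-d(v,u_p)\big).
$$
In particular $f_p(u_p)=g(p)>0$, which settles all comparisons involving $\bot$.

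Let $q,p\in Q$. The weight of a path from $u_q$ to $u_p$ in $G(\Gamma_P,\sigma_\emptyset)$ is $g(p)-g(q)$ plus a sum of values of $c$. Therefore
$$
d(u_q,u_p)\ge g(p)-g(q),\quad\text{with equality if and only if }q\le p.
$$
If $q\le p$, the triangle inequality gives $g(p)-d(v,u_p)\ge g(q)-d(v,u_q)$ for every $v$, so $f_p\ge f_q$. Conversely, $f_p\ge f_q$ gives $f_p(u_q)\ge g(q)>0$. Then $d(u_q,u_p)\le g(p)-g(q)$, and so $q\le p$. ∎

**Theorem 1.** *A finite poset $P$ is isomorphic to $\mathcal X^*_\Gamma$ for some $0$-valued MPG $\Gamma$ if and only if it has a least element. In that case $\Gamma$ can be chosen with $3|P|-2$ vertices and $W\le2|P|$.*

*Proof.* Lemmas 1 and 2 give sufficiency and the bounds. For necessity, every $\pi_\sigma\in\mathcal X^*_\Gamma$ is a SEPM of $\Gamma$, so $\pi_\sigma\ge f_\Gamma$. Now choose $\sigma$ using only arcs compatible with $f_\Gamma$. Summing the compatibility inequalities along cycles and paths shows that $\sigma$ is optimal and $\pi_\sigma\le f_\Gamma$. Thus $f_\Gamma$ is the least element of $\mathcal X^*_\Gamma$. ∎

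**Example 1.** Let $Q=\{p,p',q,q'\}$, where each of $p,p'$ lies below each of $q,q'$ and there are no other relations. In $\mathcal X^*_{\Gamma_P}$, the elements $f_p,f_{p'}$ have no join and $f_q,f_{q'}$ have no meet.

The family $\mathcal B^*_{\Gamma_P}$ is not a lattice either. The cuts at $u_p$ and at $u_q$ are both legal in $\Gamma_P$, and they delete $(u_p,x_p)$ and $(u_q,x_q)$ respectively. By Lemma 1, the two resulting games have no common viable subgame.

The two families can also differ greatly in size. The next example shows that the procedure of [7] is not output-polynomial as an enumeration of $\mathcal X^*_\Gamma$.

**Proposition 2.** *For every $n\ge1$ there is a unit game with $O(n)$ arcs such that $|\mathcal X^*_\Gamma|=n+1$ and $|\mathcal B^*_\Gamma|=2^{n+1}-1$.*

*Proof.* Player 1 owns $z,y_0,\dots,y_n$, and Player 0 owns $u_i,u'_i$ for $i\in[1,n]$. There are arcs $(z,z,0)$ and $(y_0,z,-1)$. For $i\ge1$, arcs of weight $0$ lead from $y_i$ to $z,u_i,u'_i$, and from each of $u_i,u'_i$ to $y_i$ and $y_{i-1}$. This is a unit game. Let $\chi_i$ be the indicator function of the vertices with index at most $i$.

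By (3), $\pi_\sigma$ is the indicator function of the vertices that reach $y_0$ in $G(\Gamma,\sigma)$. The vertex $y_i$ does so exactly when, for each $j\in[1,i]$, the strategy sends $u_j$ or $u'_j$ to $y_{j-1}$. Each of $u_i,u_i'$ does so exactly when $y_i$ does. Hence $\mathcal X^*_\Gamma=\{\chi_0,\dots,\chi_n\}$.

Suppose that for each $j\in[1,i]$ exactly one of $(u_j,y_j)$ and $(u'_j,y_j)$ has been deleted, and nothing else. Then $\chi_i$ is a SEPM, and it is the least one by (1) and induction on $j$. If $i<n$, the only incompatible arcs are $(u_{i+1},y_i)$ and $(u'_{i+1},y_i)$. There are thus two legal cuts, and each gives a subgame of the same form for $i+1$. If $i=n$, there is none. So $|\mathcal B^*_\Gamma|=\sum_{i=0}^n2^i$. ∎

## 4. An Encoding of Layered Formulas into $\mathcal B^*_\Gamma$

**Definition 2.** Let $k\ge2$. A *$(k,s)$-layered formula* is a conjunction $\Phi=\Phi_1\wedge\dots\wedge\Phi_{k-1}$ over disjoint nonempty sets of variables $X_1,\dots,X_k$, each of size at most $s$. Each $\Phi_i$ is a CNF formula over $X_i\cup X_{i+1}$ of length at most $s$, with at least one clause and no empty clause.

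In the game that encodes $\Phi$, cuts write down an assignment one layer at a time. One further cut records that $\Phi_i$ was satisfied at some moment. Before $X_{i+2}$ can be assigned, the assignment of $X_i$ must be erased. Erasing makes different sequences of cuts arrive at the same subgame, which keeps $\mathcal B^*_\Gamma$ small.

### 4.1. The Arena

Fix an order on each $X_i$. *Block $i$* is a list of vertices called *cells*. It starts with one *clause cell* for each clause of $\Phi_i$; block $k$ has none. It continues with two *literal cells* $[x],[\neg x]$ for each $x\in X_i$, in the chosen order. The two cells of the last variable of $X_i$ are the *entry cells* of the block.

Concatenate blocks $1,\dots,k$ into one list $v_1,\dots,v_M$, where $M\le3ks$. Let $m_i$ be the index of the last cell of block $i$. Put $m_{-1}=m_0=0$ and $K\triangleq M+2$.

Each cell has a set of *inputs*:

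- The inputs of the cell of a clause $C$ are the cells $[\neg\ell]$ for $\ell\in C$.
- Entry cells have no inputs.
- The inputs of any other literal cell are the two cells of the next variable in its block.

Every input of $v_j$ has an index larger than $j$.

In the arena $\Gamma_\Phi$, Player 0 owns the cells and the *testers* $t_1,\dots,t_{k-1}$. Player 1 owns $z$, $v_0$, $h_1,\dots,h_M$, $a_1,\dots,a_k$ and $b_1,\dots,b_{k-1}$. The arcs are as follows.

| From | To | Weight |
|---|---|---|
| $v_0$ | $z$ | $-K$ |
| every other vertex of Player 1, including $z$ | $z$ | $0$ |
| a cell $v_j$ | $h_j$ (its *main arc*) | $0$ |
| a clause cell | each of its inputs (its *side arcs*) | $0$ |
| a literal cell | $z$ (its *side arc*) | $0$ |
| $h_j$ | $v_{j-1}$ | $1$ |
| $h_j$ | each input of $v_j$ | $0$ |
| $h_j$, for an entry cell $v_j$ of block $i$ | $v_{m_{i-2}}$ (an *entry arc*) | $K-m_{i-2}-1$ |
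| $a_i$ | both cells of the first variable of $X_i$ | $0$ |
| $b_i$ | each clause cell of block $i$ | $0$ |
| $t_i$ | $a_i$, $a_{i+1}$ and $b_i$ | $0$ |

The *target* $\Lambda_\Phi$ is the subgame obtained by deleting all side arcs and all arcs $(t_i,b_i)$.

The only negative arc is $(v_0,z)$, and it lies on no cycle. Hence every subgame is viable. Player 1 can force the play into $z$, so $\Gamma_\Phi$ is $0$-valued. All arcs of Player 0 have weight $0$, so (1) gives the following rule.

> **Cut rule.** A cut at $u$ deletes the arcs to the current successors of $u$ of minimum level. It is legal exactly when the current successors of $u$ do not all have the same level.

The vertex $h_j$ has an arc of weight $0$ to the head of each side arc of $v_j$. Its level is therefore maximum among the successors of $v_j$. Consequently, *no legal cut deletes a main arc*.

### 4.2. Energy-Levels and the Number of Basic Subgames

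In a basic subgame, call a cell *closed* if it has lost all its side arcs, and *intact* if it has lost none. The *front* is the largest $p\in[0,M]$ such that $v_1,\dots,v_p$ are closed. Block $i$ is *enabled* if $p\ge m_{i-2}$, and *disabled* otherwise.

**Lemma 3.** *Let $\Gamma'$ be a basic subgame of $\Gamma_\Phi$ with front $p$, and let $f=f_{\Gamma'}$. Then $f(z)=0$ and the following hold.*

1. *$f(v_j)=K-j$ for $j\in[0,p]$, and $f(v_j)\le1$ for $j>p$.*
2. *Let $j>p+1$. Then $f(h_j)=1$ if $v_j$ has an input of level $1$ or is an entry cell of an enabled block. Otherwise $f(h_j)=0$.*
3. *A literal cell $v_j$ with $j>p$ has level $1$ if and only if it is closed and, in addition, it has an input of level $1$ or is an entry cell of an enabled block.*
4. *If $v_j$ lies in a disabled block, then $v_j$ and all its successors have level $0$.*

*Proof.* Define $F$ to be $0$ at $z$ and $K$ at all vertices $a_i,b_i,t_i$, and set
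$$
F(v_j)=\begin{cases}K-j&\text{if }j\le p,\\1&\text{if }j>p,\end{cases}\qquad
F(h_j)=\begin{cases}K-j&\text{if }j\le p+1,\\1&\text{if }j>p+1.\end{cases}
$$
Note that $K-j\ge2$ for all $j\le M$. We check that $F$ is a SEPM of $\Gamma'$.

- All arcs into $z$ are compatible, and so are all arcs leaving $a_i,b_i,t_i$.
- The main arc of $v_j$ is compatible for $j\ne p+1$.
- If $p<M$, the cell $v_{p+1}$ still has a side arc. It leads to $z$ or to a later cell, so it is compatible.
- The arc $(h_j,v_{j-1})$ requires $K-j$ if $j\le p+1$, and $0$ otherwise.
- An input of $v_j$ has a larger index, so its $F$-value is at most $F(h_j)$.
- An entry arc into $v_m$ requires at most $(K-m)\ominus(K-m-1)=1$.

Thus $f\le F$, and in particular $f(z)=0$. By (1), $f(v_0)=K$, and a closed cell satisfies $f(v_j)=f(h_j)\ge f(v_{j-1})-1$. This proves item 1.

For item 2, apply (1) at $h_j$. The arc to $v_{j-1}$ contributes $0$, because $j-1>p$. All inputs have level at most $1$. An entry arc into $v_m$ contributes $1$ if $m\le p$. If $m>p$ it contributes $0$, because its weight is at least $1$.

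For item 3, a literal cell that is not closed has an arc to $z$, so its level is $0$. If it is closed and $j>p$, then $j>p+1$ and $f(v_j)=f(h_j)$, so item 2 applies.

For item 4, the cells of the disabled blocks form a suffix of the list, and their indices exceed $p+1$. Use downward induction on $j$. The inputs of $v_j$ have level $0$, so $f(h_j)=0$ by item 2. Hence $f(v_j)=0$. ∎

**Lemma 4.** $|\mathcal B^*_{\Gamma_\Phi}|\le2^{6s+3k}$.

*Proof.* The front never decreases along a sequence of cuts. So a block that is disabled in a basic subgame was disabled throughout every sequence of legal cuts leading to that subgame. By Lemma 3(4) and the cut rule, its cells are intact.

Given a basic subgame with front $p$, let $i$ be the least index with $p<m_i$, or let $i=k$ if $p=M$. The blocks before $i$ are closed. The blocks after $i+1$ are disabled, hence intact. The subgame is therefore determined by $i$, the surviving side arcs of blocks $i$ and $i+1$, and the surviving arcs of the testers.

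A block has at most $3s$ side arcs, and a tester has $7$ nonempty sets of outgoing arcs. The number of basic subgames is at most $k\cdot2^{6s}\cdot7^{k-1}\le2^{6s}\,8^k$. ∎

### 4.3. Reaching the Target

**Lemma 5.** *If $\Phi$ is satisfiable, then $\Lambda_\Phi$ is basic.*

*Proof.* Fix a satisfying assignment. To *load* a block, go through its variables from last to first and cut at the cell of the true literal.

We load a block only when it is enabled and intact, and $v_{p+1}$ is a clause cell. The front then stays fixed, and the literal cells of the block have indices above $p+1$. By Lemma 3(2,3), we have $f(h_j)=1>f(z)$ when the turn of $v_j$ comes. So each cut is legal and closes its cell.

First load block 1. Then run phases $i=1,\dots,k$. At the start of phase $i$ the following invariant holds:

- The blocks before $i$ are closed, and the blocks after $i$ are intact.
- In block $i$, the cells of true literals are closed and all other cells are intact.
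- The deleted tester arcs are exactly the arcs $(t_j,b_j)$ with $j<i$.

Let $i<k$. Block $i$ begins with an intact clause cell, so $p=m_{i-1}$ and blocks $i$ and $i+1$ are enabled. Load block $i+1$. By Lemma 3(3), a literal cell of these two blocks now has level $1$ if its literal is true, and level $0$ otherwise. Thus $f(a_i)=f(a_{i+1})=1$.

Every clause of $\Phi_i$ has a true literal $\ell$. Its cell is intact, so it has a side arc to the cell $[\neg\ell]$ of level $0$. Hence $f(b_i)=0$. Cut at $t_i$, which deletes exactly $(t_i,b_i)$.

Next, as long as $p<m_i$, cut at $v_{p+1}$. By Lemma 3(1), $f(h_{p+1})\ge K-p-1\ge2$, while the side arcs of $v_{p+1}$ lead to levels at most $1$. So each such cut is legal and deletes at least one side arc. This closes block $i$ and establishes the invariant for $i+1$.

Phase $k$ consists only of this last step, and it ends in $\Lambda_\Phi$. ∎

For the converse, we first determine what a cut at a tester certifies.

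**Lemma 6.** *Let $\Gamma'$ be basic, let $f=f_{\Gamma'}$, and let $T$ be the set of literals whose cells have positive level. Suppose that $f(b_i)<\min(f(a_i),f(a_{i+1}))$. Then $T$ contains a literal of every variable in $X_i\cup X_{i+1}$, and every clause of $\Phi_i$ contains a literal $\ell$ with $\neg\ell\notin T$.*

*Proof.* Let $p$ be the front and let $j=m_{i-1}+1$, so that $v_j$ is the first clause cell of block $i$. If $p\ge j$, then by Lemma 3(1) the level of $v_j$ exceeds that of every later cell. This would give $f(b_i)\ge f(v_j)>f(a_i)$. Hence $p\le m_{i-1}$.

All cells of blocks $i$ and $i+1$ thus have level at most $1$. It follows that $f(a_i)=f(a_{i+1})=1$ and $f(b_i)=0$. In each of the two blocks, a cell of the first variable has level $1$. Applying Lemma 3(3) repeatedly, so does a cell of each later variable.

Every clause cell $v_r$ of block $i$ has level $0$, so it has a successor of level $0$. This successor is either an input or $h_r$. In the latter case all inputs have level $0$. In both cases some input $[\neg\ell]$ has level $0$. ∎

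**Lemma 7.** *If $\Lambda_\Phi$ is basic, then $\Phi$ is satisfiable.*

*Proof.* Fix a sequence of legal cuts ending in $\Lambda_\Phi$. For each $i\in[1,k-1]$, some cut deletes $(t_i,b_i)$ and spares the other two arcs of $t_i$. By the cut rule, Lemma 6 applies just before this cut. Let $T_i$ be the set $T$ at that moment. Levels never decrease along the sequence, by (2). So any two of the sets $T_i$ are comparable by inclusion.

For $x\in X_j$, consider the one or two sets $T_i$ with $i\in\{j-1,j\}\cap[1,k-1]$. Each contains a literal of $x$. Choose such a literal from the smallest of these sets, and make it true. The chosen literal belongs to all of them.

Let $C$ be a clause of $\Phi_i$, and take $\ell\in C$ with $\neg\ell\notin T_i$. The literal chosen for the variable of $\ell$ lies in $T_i$, so it equals $\ell$. Thus $C$ is satisfied. ∎

It remains to collect these lemmas and reduce the weights.

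**Theorem 2.** *Given a $(k,s)$-layered formula $\Phi$, one can construct in polynomial time a unit game $\Gamma$ with $O(k^2s)$ arcs and a subgame $\Lambda$ such that $|\mathcal B^*_\Gamma|\le2^{6s+3k}$, and $\Lambda\in\mathcal B^*_\Gamma$ if and only if $\Phi$ is satisfiable.*

*Proof.* By Lemmas 4, 5 and 7, the pair $\Gamma_\Phi,\Lambda_\Phi$ has all the required properties except for the bound on the weights. The arena has $O(ks)$ arcs. At most $2k+1$ of them have a weight $c$ with $|c|\ge2$. These all leave vertices of Player 1, and they satisfy $|c|\le K=O(ks)$.

Replace each such arc by a path of $|c|$ arcs of weight $\operatorname{sgn}(c)$ through new vertices of Player 1. The result is a unit game with $O(k^2s)$ arcs.

Applying $a\mapsto a\ominus\operatorname{sgn}(c)$ exactly $|c|$ times gives $a\ominus c$. So, in corresponding subgames, every new SEPM restricts to an old one and every old SEPM extends to a new one. The least-SEPMs therefore agree on the old vertices, and the legal cuts are the same. ∎

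**Corollary 1.** *Deciding whether a given subgame of a unit game is basic is NP-complete.*

*Proof.* A sequence of at most $|E|$ cuts can be verified in polynomial time by Proposition 1. For hardness, apply Theorem 2 with $k=2$, taking $\Phi_1$ to be the input formula and $X_2$ to consist of one unused variable. ∎

**Remark 1.** Reverse search [3] along legal cuts needs a *parent rule*. This is a map that sends each basic subgame other than $\Gamma$ to a basic subgame from which it arises by one legal cut. Unless $\mathrm P=\mathrm{NP}$, no parent rule is computable in polynomial time on unit games. Indeed, we could apply it up to $|E|$ times to a given subgame, with a time limit, verify each cut, and accept if $\Gamma$ is reached. This would recognize the basic subgames in polynomial time.

## 5. Time–Space Bounds for the Enumeration of $\mathcal B^*_\Gamma$

Corollary 1 alone says little about enumeration, since listing a large family is allowed to take a long time. What makes the encoding useful here is the bound on $|\mathcal B^*_\Gamma|$. To apply it, we bring formulas of small pathwidth into layered form by the standard devices of splitting clauses and copying variables.

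**Lemma 8.** *Let $\phi$ be a CNF formula of length $L\ge1$ with no empty clause, given with a path decomposition of its incidence graph of width at most $\omega$, where $\omega\ge1$ is an integer. An equisatisfiable $(\lceil L/\omega\rceil+1,\,11\omega)$-layered formula can be constructed in polynomial time.*

*Proof.* Assign each literal occurrence to a bag containing its variable and its clause. Sort the occurrences as $o_1,\dots,o_L$ by the position of that bag. If a variable or a clause has an occurrence among $o_1,\dots,o_t$ and another among $o_{t+1},\dots,o_L$, then it belongs to the bag of $o_t$.

Consider a clause whose occurrences, in this order, are $\ell_1,\dots,\ell_r$. Replace it by the short clauses
$$
\neg y_{j-1}\vee\ell_j\vee y_j\qquad(j\in[1,r]),
$$
where $y_1,\dots,y_{r-1}$ are fresh variables and the literals $\neg y_0$ and $y_r$ are omitted. This preserves satisfiability. Put each short clause in the position of its occurrence.

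For each $t$, at most $\omega+1$ variables now occur both among the first $t$ short clauses and among the rest. Indeed, such an original variable lies in the bag of $o_t$. An original clause contributes at most one such fresh variable, and only if the clause lies in that bag.

Divide the list into $k-1=\lceil L/\omega\rceil$ segments of at most $\omega$ short clauses each. A variable whose first and last occurrences lie in segments $i$ and $i'$ receives a separate copy in each of $X_i,\dots,X_{i'}$. Let $X_k$ consist of one unused variable.

Let $\Phi_i$ be segment $i$ written in the variables of $X_i$, together with two binary clauses equating the copies of each variable present in both $X_i$ and $X_{i+1}$. The conjunction of the $\Phi_i$ is equisatisfiable with $\phi$. We have $|X_i|\le3\omega+(\omega+1)\le 11\omega$, and $\Phi_i$ has length at most $3\omega+4(\omega+1)\le11\omega$. ∎

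**Theorem 3.** *Let $\mathcal A$ be a deterministic algorithm that lists $\mathcal B^*_\Gamma$ for every unit game $\Gamma$, in any order and possibly with repetitions. Put $N=|\mathcal B^*_\Gamma|+|E|$.*

1. *If $\mathcal A$ takes total time $N^{O(1)}$ and space $|E|^{O(1)}$, then $\mathrm{SAT}_{\mathrm{sqrt}}$ can be solved simultaneously in time $2^{O(\sqrt L)}$ and polynomial space.*
2. *If $\mathcal A$ takes total time $N^{o(\log|E|)}$ and space $N^{o(1)}|E|^{O(1)}$, then Hypothesis 1 is false.*

*Proof.* Take an instance of $\mathrm{SAT}_{\mathrm{sqrt}}$. We may assume that it has at least one clause and no empty clause. Apply Lemma 8 with $\omega=\lceil\sqrt L\rceil$, so that $k\le\omega+1$ and $s=11\omega$. Theorem 2 gives a unit game $\Gamma$ and a subgame $\Lambda$ with
$$
|E|=O(L^{3/2}),\qquad|\mathcal B^*_\Gamma|\le2^{69\omega+3},\qquad N\le2^{O(\sqrt L)}.
$$
Run $\mathcal A$ on $\Gamma$. Compare each output with $\Lambda$ and then discard it. Accept if and only if $\Lambda$ appears. This decides satisfiability, with a polynomial factor in time and polynomial additional space. Item 1 follows.

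For item 2, write the bounds of $\mathcal A$ as $O(N^{\tau(|E|)})$ and $S(N)\,|E|^{O(1)}$, where $\tau(x)=o(\log x)$ and $\log S(x)=o(\log x)$. Replacing $\tau$ and $S$ by their running maxima preserves these estimates, so we may assume that both are nondecreasing. Substituting the bounds on $|E|$ and $N$ gives time $2^{o(\sqrt L\log L)}$ and space $2^{o(\sqrt L)}$. ∎

**Remark 2.** An unconditional version of this lower bound would prove $\mathrm P\ne\mathrm{NP}$. If $\mathrm P=\mathrm{NP}$, then by membership in NP the lexicographically next basic subgame of a unit game can be found in polynomial time. This gives polynomial delay and polynomial space.

The exponent $\log|E|$ is attained by Savitch's midpoint recursion [13], provided that the midpoints range only over subgames that are actually reachable.

**Theorem 4.** *For every $0$-valued MPG $\Gamma$, the family $\mathcal B^*_\Gamma$ can be listed without repetitions in polynomial space and with delay*
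$$
O\big((2|\mathcal B^*_\Gamma|+1)^{\lceil\log_2|E|\rceil}\,|V|^2|E|W\big).
$$
*On unit games the total time is $N^{O(\log|E|)}$, where $N=|\mathcal B^*_\Gamma|+|E|$.*

*Proof.* Order subgames lexicographically by the incidence vectors of their arc sets, and add two sentinels $\pm\infty$. For a basic subgame $\Gamma'$, let $R_d(\Gamma')\subseteq\mathcal B^*_\Gamma$ be the set of subgames reachable from $\Gamma'$ by at most $2^d$ legal cuts. We describe a procedure $\texttt{next}(\Gamma',d,\Theta)$ that returns the first element of $R_d(\Gamma')$ after $\Theta$, or $+\infty$ if there is none.

For $d=0$, it examines $\Gamma'$ and the results of all cuts in $\Gamma'$. This takes at most $|V|+1$ runs of Value Iteration.

For $d>0$, it uses the identity
$$
R_d(\Gamma')=\bigcup_{\Gamma''\in R_{d-1}(\Gamma')}R_{d-1}(\Gamma'').
$$
It runs through $R_{d-1}(\Gamma')$ by at most $|\mathcal B^*_\Gamma|+1$ successive calls to $\texttt{next}(\Gamma',d-1,\cdot)$. For each $\Gamma''$ obtained, it calls $\texttt{next}(\Gamma'',d-1,\Theta)$ and keeps the least answer so far.

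Each call with $d>0$ makes at most $2|\mathcal B^*_\Gamma|+1$ recursive calls and stores $O(|E|)$ bits. For $d=\lceil\log_2|E|\rceil$ we have $R_d(\Gamma)=\mathcal B^*_\Gamma$. Iterating $\texttt{next}(\Gamma,d,\cdot)$ from $-\infty$ therefore lists this family within the stated bounds. ∎

## 6. Conclusion

Having a least element is the only order constraint on the finite poset $\mathcal X^*_\Gamma$. Recognizing the members of $\mathcal B^*_\Gamma$ is NP-complete on unit games. Under Hypothesis 1, the table of basic subgames in [7] cannot be reduced to $N^{o(1)}|E|^{O(1)}$ space by any deterministic algorithm of total time $N^{o(\log|E|)}$. On unit games, time $N^{O(\log|E|)}$ suffices in polynomial space.

The factor $7^{k-1}$ in Lemma 4, which counts the states of the testers, is the reason why Hypothesis 1 is stated at width $\sqrt L$. An encoding in which this factor is polynomial in $k$ would base the lower bound on formulas of arbitrary pathwidth, and hence on a weaker assumption. We leave open whether such an encoding exists.

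## References

[1] M. Alekhnovich, A. A. Razborov. Satisfiability, branch-width and Tseitin tautologies. *Proc. 43rd FOCS*, 593–603, 2002.

[2] E. Allender, S. Chen, T. Lou, P. A. Papakonstantinou, B. Tang. Width-parametrized SAT: time–space tradeoffs. *Theory of Computing* 10(12):297–339, 2014.

[3] D. Avis, K. Fukuda. Reverse search for enumeration. *Discrete Applied Mathematics* 65:21–46, 1996.

[4] L. Brim, J. Chaloupka, L. Doyen, R. Gentilini, J.-F. Raskin. Faster algorithms for mean-payoff games. *Formal Methods in System Design* 38(2):97–118, 2011.

[5] F. Capelli, Y. Strozecki. On the complexity of enumeration. arXiv:1703.01928, 2017.

[6] S. Chen, T. Lou, P. A. Papakonstantinou, B. Tang. Width-parameterized SAT: time-space tradeoffs. arXiv:1108.2385, 2011.

[7] C. Comin. Energy structure of optimal positional strategies in mean payoff games. arXiv:1508.02440, 2015.

[8] C. Comin, R. Rizzi. An improved pseudo-polynomial upper bound for the value problem and optimal strategy synthesis in mean payoff games. arXiv:1503.04426, 2015.

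[9] A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8:109–113, 1979.

[10] *Explicit strongly polynomial bounds for mean-payoff and parity games.* Preprint, arXiv:2612.09645, 2026.

[11] OpenAI. Deterministic quasipolynomial-time mean-payoff games. Preprint, github.com/openai/math, 2026.

[12] M. Pilipczuk, M. Wrochna. On space efficiency of algorithms working on structural decompositions of graphs. *Proc. 33rd STACS*, 2016; arXiv:1509.05896.

[13] W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2):177–192, 1970.

[14] Y. Strozecki. Enumeration complexity: incremental time, delay and space. arXiv:2309.17042, 2023.

[15] U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158:343–359, 1996.
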